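# Concentration up to a few coordinates when differences are bounded with high probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a real function of $m$ independent variables. Suppose that resampling the $k$th variable changes $X$ by at most $c_k$, except with probability $\delta_k$. Put $\sigma^2=\sum c_k^2$, and suppose $\sum\delta_k\le K$. Kutin (2002) extended McDiarmid's inequality to such functions when $K$ is very small. Once $K$ is of constant order, $X$ need not be concentrated at all.

We show that concentration survives up to a few input-dependent coordinates, with no worst-case bound on the differences. First, for any $K$, one can fix $O(K+1)$ coordinates of a typical input so that resampling all the others reproduces $X$ to within $\sigma$ with probability $e^{-O(K+1)}$. Second, for $K\ge1$ and every $\gamma<2$, we have $\Pr(|X-Y|\ge\tau)\le C\exp(-\gamma\tau^2/\sigma^2)+\varepsilon$ for a pseudo-junta $Y$ that uses at most $\exp(CK/\varepsilon)$ coordinates on average, where $C$ depends only on $\gamma$. The threshold $2$, which is McDiarmid's constant, and the order $K/\varepsilon$ are both optimal. We also prove a version of the logarithmic Sobolev inequality that holds on every product space.

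## 1 Introduction

What can be said about a random variable whose differences are usually small, if it is not concentrated? The starting point is the following inequality.

**Theorem 1.1 (McDiarmid [19])** *Let $X$ be a real random variable on a product $\Omega=\prod_{k=1}^m\Omega_k$ of probability spaces. Suppose that changing the $k$th coordinate never changes $X$ by more than $c_k$, and let $\sigma^2=\sum c_k^2$. Then, for all $\tau>0$,*
$$\Pr(|X-\mathbf E X|\ge\tau)\le2\exp(-2\tau^2/\sigma^2).$$

Motivated by algorithmic stability [17], Kutin [16] allowed the hypothesis to fail with some probability. Write $\omega^{k,\upsilon}$ for $\omega$ with its $k$th coordinate replaced by $\upsilon$, and let
$$\Delta_k=|X(\omega)-X(\omega^{k,\upsilon})|,$$
where $\omega\in\Omega$ and $\upsilon\in\Omega_k$ are chosen independently.

**Definition 1.2** We call $X$ *weakly difference-bounded by* $(\{c_k\},\{\delta_k\})$ if $\Pr(\Delta_k>c_k)\le\delta_k$ for every $k$. We always write $\sigma^2=\sum c_k^2$.

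Kutin's definition also includes a worst-case bound on $\Delta_k$, which we will not need. For $c_k=\lambda/m$ and exponentially small $\delta_k$, he obtained the tail bound $4\exp(-\tau^2m/40\lambda^2)$ in a range of $\tau$ and $m$. There have since been many relaxations of Theorem 1.1, including those of Warnke [21], Combes [4], Kontorovich [15], and Maurer and Pontil [20]. All of them conclude that $X$ is close to a constant. Such a conclusion is false when $\sum\delta_k$ is of constant order.

**Example 1.3** Let the $\omega_k$ be uniform on $[0,1]$, and let $X$ indicate whether some $\omega_k$ is below $1/m$. We may take $c_k=0$ and $\delta_k=2/m$. Yet $X$ takes each of the values $0$ and $1$ with probability bounded away from zero.

This range of $\delta_k$ is a natural one. For instance, the output of a learning algorithm with $r$ support vectors typically changes with probability of order $r/m$ when an example is resampled.

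In Example 1.3, a few exceptional coordinates are responsible for the failure of concentration. We prove two theorems to the effect that this is always so.

**Note 1.4** Throughout, $\Omega$ carries the product measure, its factors are arbitrary probability spaces, and $X$ is real-valued and measurable. We assume no integrability. For $U\subseteq[m]=\{1,\dots,m\}$, we write $\omega_U$ for the coordinates in $U$.

The first theorem concerns the cost of reproducing the value of $X$.

**Definition 1.5** For $L\ge0$ and $U\subseteq[m]$, let $q_U(\omega)$ be the probability that $X$ changes by at most $L$ when we keep $\omega_U$ and resample every other coordinate. The *pinning cost* of $\omega$ at accuracy $L$ is
$$\kappa_L(\omega)=\min_{U\subseteq[m]}\Big(|U|+\ln\frac1{q_U(\omega)}\Big).$$

**Theorem 1.6** *Let $X$ be weakly difference-bounded by $(\{c_k\},\{\delta_k\})$, with $\sum\delta_k\le K$. Then*
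$$\mathbf E\,\kappa_\sigma\le16+64K.$$
*If moreover $\sum_k\Pr_\upsilon(\Delta_k>c_k)\le K$ at every $\omega$, then $\Pr(\kappa_\sigma>t)\le18e^{-t/4}$ for all $t\ge32K$.*

Thus $O(K+1)$ coordinates of a typical input place $X$ within $2\sigma$ of a list of $e^{O(K+1)}$ numbers (Corollary 3.2). The trivial bound is $\kappa_\sigma\le m$, so the theorem has content until the $\delta_k$ reach a small absolute constant.

The second theorem replaces the list by a single center. To exclude artificial encodings, we require the coordinates to be selected by local tests.

**Definition 1.7 (Hatami [12])** A *selection rule* consists of a measurable set $W_S\subseteq\prod_{k\in S}\Omega_k$ for each $S\subseteq[m]$. It selects the coordinates
$$J(\omega)=\bigcup\{S:\omega_S\in W_S\}.$$
A random variable is a *pseudo-junta of size at most* $N$ if it is a measurable function of $(J(\omega),\omega_{J(\omega)})$ for a rule with $\mathbf E|J|\le N$.

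**Theorem 1.8** *For each $0<\gamma<2$ there is a constant $C=C(\gamma)$ with the following property. Let $X$ be weakly difference-bounded by $(\{c_k\},\{\delta_k\})$, with $\sum\delta_k\le K$ and $K\ge1$, and let $0<\varepsilon<1$. Then there is a pseudo-junta $Y$ of size at most $\exp(CK/\varepsilon)$ such that, for all $\tau>0$,*
$$\Pr(|X-Y|\ge\tau)\le C\exp(-\gamma\tau^2/\sigma^2)+\varepsilon. \tag{1}$$

When $\sigma=0$, we read the exponential term as zero, here and below. In Inequality (1) the Gaussian term does not involve $K$. The large differences affect only the complexity of the center.

**Theorem 1.9**

1. *Theorem 1.8 is false for every $\gamma>2$, even if the size may be any function of $K$ and $\varepsilon$.*
2. *Let $K\ge1$ and $0<\varepsilon\le1/200$. For all large $m$, there is a $\{0,1\}$-valued $X$ with $c_k=0$ and $\sum\delta_k\le K$, such that every pseudo-junta $Y$ with $\Pr(|X-Y|\ge\frac12)\le\varepsilon$ has size at least $\varepsilon\lfloor\exp(K/(100\varepsilon))\rfloor$.*

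**Remark 1.10** If $\omega$ and $\omega'$ agree on $J(\omega)\cup J(\omega')$, then $J(\omega)=J(\omega')$, and so $Y(\omega)=Y(\omega')$. It follows that a pseudo-junta of size $N$, plus a function satisfying the hypothesis of Theorem 1.1, is weakly difference-bounded with $\sum\delta_k\le2N$. Theorem 1.8 is a converse to this observation at the level of concentration.

**Remark 1.11** Like the mean in Theorem 1.1, the center $Y$ depends on the distribution. The size bound in Theorem 1.8 is informative only when $K/\varepsilon=O(\log m)$.

For an algorithm with weak hypothesis stability $(\beta,\delta)$ and loss in $[0,M]$ [17], the generalization error satisfies Definition 1.2 with $c_k=2\beta+M/m$ and $\delta_k=\delta$. So when $\delta=O(1/m)$, it is within $O((m\beta+M)/\sqrt m)$ of a pseudo-junta of bounded size, with any fixed probability less than one. We make no claim about the value of that pseudo-junta.

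The closest earlier work treats Boolean functions with $c_k=0$, for which $\sum_k\Pr(\Delta_k>0)$ is the *total influence*. Friedgut [8] proved that on the uniform cube a function of bounded total influence is close to a function of boundedly many coordinates. Bourgain [2] showed that, under biased measures, fixing a few coordinates can raise the mean of a monotone such function. Keevash, Lifshitz, Long and Minzer [13] made this sharp through their hypercontractive inequality for global functions; see also Keller, Lifshitz and Marcus [14]. Theorem 1.6 is a counterpart of their result for typical points of a real-valued function.

Hatami [12] approximated Boolean functions on arbitrary product spaces by pseudo-juntas of size $\exp(O(K^3/\varepsilon^3))$. His theorem underlies the recent proof of Friedgut's DNF conjecture by Liu and Meng [18]; see also Filmus and Minzer [7]. As a by-product, the case $\sigma=0$ of Theorem 1.8 gives size $\exp(O(K/\varepsilon))$, a bound of the form asked for in [3].

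Our subject is the case $\sigma>0$, to which these results do not apply. Here every resampling may change $X$, and even rounding $X$ to a multiple of $\sigma$ can leave total influence of order $\sqrt m$.

Section 2 collects our tools and illustrates the main one by proving a logarithmic Sobolev inequality. We prove a more general form of Theorem 1.6 in Section 3, Theorem 1.8 in Section 4, and Theorem 1.9 in Section 5. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 The Hoeffding decomposition

We define $\mathbf E(f\mid\omega_U)$ by integrating out the other coordinates. Every $f\in L^2(\Omega)$ has an orthogonal decomposition
$$f=\sum_{S\subseteq[m]}f^S,\qquad f^S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mathbf E(f\mid\omega_U).$$
The component $f^S$ depends only on $\omega_S$, and it has mean zero in each coordinate of $S$. For bounded $f$, the identity $\mathbf E(f\mid\omega_U)=\sum_{S\subseteq U}f^S$ holds at every point. See [22, Chapter 8].

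We write $f^{\le d}$ and $f^{>d}$ for the sums over $|S|\le d$ and $|S|>d$. With $\mathrm{Var}_k$ the variance in coordinate $k$, let
$$\mathcal E(f)=\sum_k\mathbf E\,\mathrm{Var}_kf=\sum_S|S|\,\|f^S\|_2^2,\qquad T_\rho f=\sum_S\rho^{|S|}f^S.$$
Then $\mathrm{Var} f\le\mathcal E(f)$ and $\|f^{>d}\|_2^2\le\mathcal E(f)/d$. For $0\le\rho\le1$, the operator $T_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise.

The same facts hold for functions with values in a Euclidean space. Composing $f$ with a $1$-Lipschitz map does not increase $\mathcal E(f)$, since a variance is half the mean squared distance between independent copies.

### 2.2 Two classical inequalities

**Lemma 2.1 (Hoeffding–Azuma; see [19])** *Let $Z$ be a sum of martingale differences, the $k$th of which, given the past, takes values in an interval of length $c_k$. Then $\Pr(|Z|\ge t)\le2\exp(-2t^2/\sigma^2)$ for $t>0$, and $\mathbf EZ^2\le\sigma^2/4$.*

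**Lemma 2.2 (Hypercontractivity [22, Chapter 10])** *Give $[n]^m$ the uniform measure. If $p>2$ and $0\le\rho\le(p-1)^{-1/2}n^{1/p-1/2}$, then*
$$\|T_\rho f\|_p\le\|f\|_2\qquad\text{and}\qquad\|T_\rho f\|_2\le\|f\|_{p/(p-1)}.$$

Take $p=4$, and note that $3\sqrt n\le n$ for $n\ge9$. For such $n$ we obtain
$$\|f\|_2^2\le\frac{\mathcal E(f)}d+n^d\|f\|_{4/3}^2. \tag{2}$$
This also holds for vector-valued $f$, because $|T_\rho f|\le T_\rho|f|$.

### 2.3 Spread sets

On a general product space, a set of small measure can carry most of the mass of a low-degree function. The next lemma says that this requires the set to be dense on some slice. It is a variant of global hypercontractivity [13, 14] in which the hypothesis is placed on a set and the function is arbitrary. The proof adapts the classical fourth-moment expansion.

Call a measurable set $A$ *$\eta$-spread* if $\Pr(A\mid\omega_U)\le\eta\,4^{|U|}$ for all $U$ and all $\omega_U$.

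**Lemma 2.3** *If $A$ is $\eta$-spread, then for every $f\in L^2(\Omega)$,*
$$\mathbf E\big(1_A(T_{1/2}f)^2\big)\le\sqrt\eta\,\|f\|_2^2.$$

**Proof:** By continuity we may assume that $f$ is bounded. Expand the square, and group the pairs of components by the intersection $U$ of their index sets:
$$(T_{1/2}f)^2=\sum_U4^{-|U|}h_U,\qquad h_U=\sum_{P,Q}2^{-|P|-|Q|}f^{U\cup P}f^{U\cup Q}.$$
Here $U,P,Q$ are pairwise disjoint.

Fix $\omega_U$, and take norms in the remaining coordinates. Let $a_P$ be the norm of $f^{U\cup P}$. The product $f^{U\cup P}f^{U\cup Q}$ has norm $a_Pa_Q$. It depends only on the coordinates in $P\cup Q$, and has mean zero in each of them. So products with different unions $P\cup Q$ are orthogonal. A given union $V$ arises in $2^{|V|}$ ways, and hence
$$\mathbf E(h_U^2\mid\omega_U)\le\sum_V2^{|V|}\sum_{P\sqcup Q=V}4^{-|V|}a_P^2a_Q^2\le\Big(\sum_P2^{-|P|}a_P^2\Big)^2.$$
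By Cauchy–Schwarz,
$$\mathbf E(1_Ah_U\mid\omega_U)\le\sqrt\eta\,2^{|U|}\sum_P2^{-|P|}a_P^2.$$
Integrating over $\omega_U$ and summing over $U$ gives
$$\mathbf E\big(1_A(T_{1/2}f)^2\big)\le\sqrt\eta\sum_{U,P}2^{-|U|-|P|}\|f^{U\cup P}\|_2^2=\sqrt\eta\sum_V\|f^V\|_2^2.\qquad\blacksquare$$

**Corollary 2.4** *Let $A$ be $\eta$-spread. Then, for $d\ge0$, $f\in L^2(\Omega)$ and $0\le\rho\le\frac12$,*
$$\mathbf E(1_Af^2)\le2\sqrt\eta\,4^d\|f\|_2^2+2\|f^{>d}\|_2^2,\qquad\langle1_A,T_\rho1_A\rangle\le\eta^{1/4}\Pr(A).$$

**Proof:** For the first bound, write $f^{\le d}=T_{1/2}g$ with $\|g\|_2\le2^d\|f\|_2$. For the second, use
$$\langle1_A,T_\rho1_A\rangle\le\langle1_A,T_{1/2}1_A\rangle\le\|1_A\|_2\,\|1_AT_{1/2}1_A\|_2.\qquad\blacksquare$$

### 2.4 A logarithmic Sobolev inequality

Gross's inequality [11] bounds $\mathbf E(f^2\ln(f^2/\mathbf Ef^2))$ by a constant times $\mathcal E(f)$ on the uniform cube. No absolute constant works on all product spaces. As a first use of Lemma 2.3, we show that the inequality becomes universal if we may pin coordinates at a fixed price each. This theorem is not needed later.

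**Theorem 2.5** *Let $f\in L^2(\Omega)$, and let $\Lambda(\omega)=\max_U4^{-|U|}\,\mathbf E(f^2\mid\omega_U)$. Then*
$$\mathbf E\Big(f^2\ln\frac{f^2}{\Lambda}\Big)\le90\,\mathcal E(f).$$

On the uniform cube, $\Lambda=\mathbf Ef^2$, so we recover Gross's inequality up to the constant.

**Proof:** We may assume $f\ge0$ and $\mathbf Ef^2=1$. Then $\Lambda\ge1$. Let $A_t=\{f^2>e^t\Lambda\}$. By Markov's inequality on each slice, $A_t$ is $e^{-t}$-spread.

If $t\ge\ln4$, then $f\le2(f-\mathbf Ef)$ on $A_t$. We apply Corollary 2.4 to $f-\mathbf Ef$ with $d=t/6$, and get
$$\mathbf E(1_{A_t}f^2)\le8e^{-t/4}\,\mathrm{Var} f+8\|f^{>t/6}\|_2^2.$$
The integral of the right side over $t>0$ is $32\,\mathrm{Var} f+48\,\mathcal E(f)\le80\,\mathcal E(f)$.

Now
$$\ln(f^2/\Lambda)\le\min(\ln f^2,\ln4)+\int_{\ln4}^\infty1_{A_t}\,dt.$$
For $u\ge0$ we have $u^2\min(\ln u^2,\ln4)\le u^2-1+5(u-1)^2$. For $u\le2$ this follows from $\ln u\le u-1$, and for $u\ge2$ from $u\le2(u-1)$. So the first term contributes at most $5\mathbf E(f-1)^2=10(1-\mathbf Ef)\le10\,\mathrm{Var} f$. $\blacksquare$

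## 3 Pinning a linear number of coordinates

Kutin asked for an inequality that depends on the distribution of the differences, and in particular on their variance [16, Question 6.1]. The general form of Theorem 1.6 is of this kind, with the pinning cost in place of the deviation from the mean.

**Theorem 3.1** *Let $X$ be any real random variable on $\Omega$, and let $c_1,\dots,c_m\ge0$. Define*
$$h(\omega)=\sum_k\Pr_\upsilon(\Delta_k>c_k),\qquad v=\sum_k\mathbf E\big(\Delta_k^2\,1_{\Delta_k\le c_k}\big).$$
*There is a random variable $H\ge0$, which is an average of variables each distributed as $h$, such that for all $L\ge\sqrt v$ and $t>0$,*
$$\Pr(\kappa_L>t)\le18e^{-t/4}+2\Pr(H>t/32). \tag{3}$$

By Jensen's inequality, any moment or exponential moment bound on $h$ passes to $H$.

**Proof:** We may assume $L>0$, since $\kappa_L$ increases to $\kappa_0$ as $L$ decreases to $0$.

We compare two Markov kernels on $\Omega$. The kernel $P$ stays put with probability $\frac12$, and otherwise resamples a uniformly chosen coordinate $k$. The kernel $Q$ does the same, but rejects the move if it would change $X$ by more than $c_k$.

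The rejection rule is symmetric in the old and new points, so $Q$ is reversible for the product measure. It rejects with probability $h(\omega)/2m$. Therefore, as measures,
$$Q(\omega,\cdot)\le\Big(1+\frac{h(\omega)}m\Big)P(\omega,\cdot). \tag{4}$$

Let $\omega^0,\dots,\omega^{2m}$ be the stationary $Q$-chain, and let $H=\frac1{2m}\sum_{i<2m}h(\omega^i)$. The spectrum of $Q$ lies in $[0,1]$, where $1-\lambda^{2m}\le2m(1-\lambda)$. So, as in Ball [1],
$$\mathbf E\big(X(\omega^{2m})-X(\omega^0)\big)^2\le2m\,\mathbf E\big(X(\omega^1)-X(\omega^0)\big)^2=v.$$
If $X$ is not in $L^2$, we apply the spectral argument to its truncations and use Fatou's lemma.

Put $\tau=Le^{t/8}$. Call $\omega$ *regular* if the chain started at $\omega$ satisfies both $|X(\omega^{2m})-X(\omega)|\le\tau$ and $H\le t/32$ with probability at least $\frac12$. By Chebyshev's and Markov's inequalities,
$$\Pr(\omega\text{ is not regular})\le2e^{-t/4}+2\Pr(H>t/32). \tag{5}$$
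By (4), the law of a $Q$-path has density at most $e^{2H}$ with respect to that of a $P$-path. Hence, for regular $\omega$,
$$P^{2m}\big(\omega,\{\chi:|X(\chi)-X(\omega)|\le\tau\}\big)\ge\tfrac12e^{-t/16}. \tag{6}$$

For each integer $j$, let $I_j=[jL,(j+1)L)$, and define
$$A_j=\{\omega\text{ regular}:X(\omega)\in I_j,\ \kappa_L(\omega)>t\},\qquad B_j=\{\omega:\mathrm{dist}(X(\omega),I_j)\le\tau\}.$$
If $\omega\in A_j$, then for every $U$,
$$\Pr(A_j\mid\omega_U)\le q_U(\omega)<e^{|U|-t}.$$
A slice that misses $A_j$ gives it probability zero. So $A_j$ is $e^{-t}$-spread.

The operator $P^{2m}$ multiplies $f^S$ by $(1-|S|/2m)^{2m}\le2^{-|S|}$. Thus $P^{2m}1_{B_j}=T_{1/2}g$ for some $g$ with $\|g\|_2^2\le\Pr(B_j)$. By (6) and Lemma 2.3,
$$\tfrac14e^{-t/8}\Pr(A_j)\le\mathbf E\big(1_{A_j}(P^{2m}1_{B_j})^2\big)\le e^{-t/2}\Pr(B_j).$$
Each point lies in at most $2\tau/L+2\le4e^{t/8}$ of the sets $B_j$. So $\sum_j\Pr(A_j)\le16e^{-t/4}$. Adding (5) gives (3). $\blacksquare$

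**Proof of Theorem 1.6:** We have $v\le\sigma^2$ and $\mathbf EH=\mathbf Eh\le K$. Integrating (3) with $L=\sigma$ gives
$$\mathbf E\kappa_\sigma\le\int_0^\infty\min(1,18e^{-t/4})\,dt+64K\le16+64K.$$
If $h\le K$ everywhere, then $H\le K$, and the last term of (3) vanishes for $t\ge32K$. $\blacksquare$

**Corollary 3.2** *Let $X$ be weakly difference-bounded with $\sum\delta_k\le K$, and let $t=(16+64K)/\varepsilon$. One can assign to each pair $(U,\omega_U)$ a list of at most $e^t$ numbers so that the following holds with probability at least $1-\varepsilon$: for some $U$ with $|U|\le t$, the value $X(\omega)$ is within $2\sigma$ of the list assigned to $(U,\omega_U)$.*

**Proof:** Consider the numbers $y$ with $\Pr(|X-y|\le\sigma\mid\omega_U)\ge e^{-t}$. Take a maximal subset of them with pairwise distances greater than $2\sigma$. The corresponding intervals are disjoint, so this list has at most $e^t$ entries. If $\kappa_\sigma(\omega)\le t$, then $X(\omega)$ is one of the numbers considered, for the minimizing $U$. Apply Markov's inequality. $\blacksquare$

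**Note 3.3** The linear dependence on $K$ is optimal. Let the coordinates be uniform on $[0,1]$, and let $X$ be a Borel injective function of the first $r$. Then $\sigma=0$, $K=r$, and $\kappa_0=r$.

## 4 Concentration about a pseudo-junta

We embed $\omega$ in a random finite grid, on which ordinary hypercontractivity is available. Reducing to a uniform measure by a preliminary round of sampling is an established device; see Dinur, Filmus and Harsha [5].

There are three steps. We select coordinates by local tests. We show that, on the grid, $X$ is concentrated once those coordinates are given. Finally, we estimate the center without looking at the other coordinates of $\omega$.

Throughout this section, $X$ and $K$ are as in Theorem 1.8. Fix $n\ge9$. Let $\zeta=(\zeta_{k,i})$ be an $m\times n$ array of independent entries, with row $k$ drawn from $\Omega_k$. For $s\in[n]^m$, put
$$\zeta^s=(\zeta_{1,s_1},\dots,\zeta_{m,s_m}),\qquad F(s)=X(\zeta^s).$$
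A *$k$-line* is a set of $n$ points of $[n]^m$ that differ only in coordinate $k$. It is *bad* if $\max F-\min F>c_k$ on it. Let $\phi_k=\phi_k(\zeta)$ be the fraction of $k$-lines that are bad. A union bound over pairs gives
$$\sum_k\mathbf E\phi_k\le n^2K. \tag{7}$$

### 4.1 Selecting coordinates

**Lemma 4.1** *For each integer $\ell\ge1$ there is a set $J=J(\zeta)\subseteq[m]$ with the following properties.*

1. *$J$ is the union of those sets $S$ that pass a test depending only on the rows in $S$. The tests are invariant under permuting the entries of any row.*
2. *$\mathbf E|J|\le(\ell+1)(4n)^\ell n^2K$.*
3. *$\mathbf E\sum_{k\notin J}\phi_k^{3/2}\le2^{-\ell/8}n^2K$.*

**Proof:** Let $\eta=2^{-\ell}$. Fix $k$, and condition on row $k$. For $\chi\in\prod_{j\ne k}\Omega_j$, let $b(\chi)=1$ if two of the values $X(\chi,\zeta_{k,i})$, $i\in[n]$, differ by more than $c_k$. Let $b(\chi)=0$ otherwise. Then $\phi_k$ is the average of $b$ over the points formed from the other rows.

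For $T\subseteq[m]\setminus\{k\}$ with $|T|\le\ell$, say that $(k,T)$ *fires* if $|b^T(\chi_T)|\ge\eta$ for some $\chi_T$ formed by taking one entry from each row in $T$. Let $J$ be the union of the sets $T\cup\{k\}$ over all pairs that fire. Part 1 is immediate.

Given row $k$, the pair $(k,T)$ fires with probability at most $n^\ell\eta^{-2}\|b^T\|_2^2$. Also, $\sum_T\|b^T\|_2^2\le\mathbf Eb=\mathbf E(\phi_k\mid\text{row }k)$. Together with (7), this gives Part 2.

For Part 3, let
$$A=\{\chi:b(\chi)=1,\text{ and }|b^T(\chi_T)|<\eta\text{ for all }|T|\le\ell\}.$$
If $\chi\in A$ and $|U|\le\ell$, then
$$\Pr(A\mid\chi_U)\le\mathbf E(b\mid\chi_U)=\sum_{T\subseteq U}b^T(\chi_T)\le2^{|U|}\eta.$$
The same bound is trivial for $|U|>\ell$, and for slices that miss $A$. So $A$ is $\eta$-spread.

If $k\notin J$, then no pair $(k,T)$ fires, and $\phi_k$ equals the average of $1_A$ over the points formed from the other rows. Two such points, chosen independently, use the same entry of each row with probability $1/n$. So, by Corollary 2.4,
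$$\mathbf E(\phi_k^21_{k\notin J}\mid\text{row }k)\le\langle1_A,T_{1/n}1_A\rangle\le\eta^{1/4}\,\mathbf E(\phi_k\mid\text{row }k).$$
Cauchy–Schwarz now gives $\mathbf E(\phi_k^{3/2}1_{k\notin J})\le\eta^{1/8}\,\mathbf E\phi_k$. Sum over $k$. $\blacksquare$

### 4.2 Concentration on the grid

In this subsection $\zeta$ is fixed and $s$ is uniform on $[n]^m$. We split each martingale difference into a part that satisfies Lemma 2.1 and a remainder. The treatment of the remainder is modeled on Falik and Samorodnitsky's martingale approach to influences [6].

**Lemma 4.2** *Let $J\subseteq[m]$, and let $M=M(s_J)$ be a median of $F$ given $s_J$. Let $0<\theta\le\frac14$ and $d\ge1$, and let $\tau>0$ satisfy $\tau\ge2\sigma/\theta$. Then*
$$\Pr(|F-M|\ge\tau\mid s_J)\le2\exp\Big(-\frac{2(1-2\theta)^2\tau^2}{\sigma^2}\Big)+e_\tau(s_J),$$
*where $0\le e_\tau\le1$ and*
$$\mathbf E\,e_\tau\le\frac{25}{\theta^2}\,\Gamma,\qquad\Gamma=\frac{1+2\sum_k\phi_k}{d}+n^d\sum_{k\notin J}\phi_k^{3/2}.$$

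**Proof:** Let $\psi(u)=\max(-\tau,\min(u,\tau))$. Define
$$g(s)=\mathbf E_{s'}\,\psi\big(F(s)-F(s_J,s'_{J^c})\big),$$
with $s'$ uniform. Then $|g|\le\tau$. Since $\psi$ is odd, $\mathbf E(g\mid s_J)=0$.

*Step 1: the energy of $g$.* Suppose $k\notin J$. Along a $k$-line, $g$ is a fixed $1$-Lipschitz function of $F$. So the values of $g$ on a good $k$-line lie in an interval of length $c_k$.

Suppose $k\in J$. For fixed $s'$, the variance of $\psi(F(s)-F(s_J,s'_{J^c}))$ in coordinate $k$ is at most $c_k^2$ if the $k$-lines through $s$ and $(s_J,s'_{J^c})$ are both good. It is at most $\tau^2$ in any case. By convexity of the variance, the two cases together give
$$\mathcal E(g)\le\sigma^2+2\tau^2\sum_k\phi_k. \tag{8}$$

*Step 2: splitting the martingale.* Relabel the coordinates so that those in $J$ come first. Give $\mathbb R^n$ the norm $|w|^2=\frac1n\sum w_i^2$. For $k\notin J$, define $D_k=D_k(s_{<k})\in\mathbb R^n$ by
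$$D_k(i)=\mathbf E(g\mid s_{<k},s_k=i)-\mathbf E(g\mid s_{<k}).$$
Then $g=\sum_{k\notin J}D_k(s_k)$. Moreover $\mathcal E(D_k)=\sum_{\max S=k}(|S|-1)\|g^S\|_2^2$, so $\sum_k\mathcal E(D_k)\le\mathcal E(g)$.

Let $\mathcal C_k$ be the closed convex set of vectors with mean zero whose entries lie in an interval of length $c_k$. Let $\Pi_k$ be the nearest-point projection onto $\mathcal C_k$, and put $r_k=D_k-\Pi_kD_k$. The map $I-\Pi_k$ is $1$-Lipschitz, so $\mathcal E(r_k)\le\mathcal E(D_k)$.

The vector $D_k$ is the average, over $s_{>k}$, of the centered vector of values of $g$ on a $k$-line. That vector belongs to $\mathcal C_k$ if the line is good, and it always has norm at most $\tau$. Distance to a convex set is a convex function, so
$$|r_k|\le\tau\Pr(\text{the $k$-line through $s$ is bad}\mid s_{<k}).$$
Hence $\|r_k\|_{4/3}\le\tau\phi_k^{3/4}$. By (2),
$$\|r_k\|_2^2\le\frac{\mathcal E(D_k)}d+n^d\tau^2\phi_k^{3/2}.$$

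Write $g=Z+R$, where $Z=\sum_{k\notin J}(\Pi_kD_k)(s_k)$ and $R=\sum_{k\notin J}r_k(s_k)$. Both are sums of martingale differences. Lemma 2.1 applies to $Z$ given $s_J$. By orthogonality, (8), and $\sigma\le\tau$,
$$\mathbf ER^2\le\tau^2\Gamma. \tag{9}$$

*Step 3: returning to $F$.* Condition on $s_J$, and let $F'$ be an independent copy of $F$. Since $M$ is a median, there is a nondecreasing function $a$, equal to $-1$ below $M$ and to $1$ above $M$, with $\mathbf Ea(F)=0$. Then
$$\mathbf E|g|\ge\mathbf E\big(g\,a(F)\big)=\tfrac12\,\mathbf E\big[\psi(F-F')(a(F)-a(F'))\big].$$
The last integrand is nonnegative. If $F>M$, the factor $1-a(F')$ has mean $1$ and vanishes unless $F'\le M$, in which case $\psi(F-F')\ge\min(F-M,\tau)$. The case $F<M$ is symmetric. Therefore
$$\mathbf E\min(|F-M|,\tau)\le2\,\mathbf E|g|\le\sigma+2\,\mathbf E|R|. \tag{10}$$

If $F(s)\ge M+\tau$, then $\psi(F(s)-F')\ge\tau-2\min(|F'-M|,\tau)$. Averaging over $F'$ and using (10), and arguing symmetrically below $M$, we find that $|F(s)-M|\ge\tau$ implies
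$$|Z|\ge\tau-2\sigma-R^*,\qquad R^*=|R|+4\,\mathbf E(|R|\mid s_J).$$
Since $2\sigma\le\theta\tau$, either $|Z|\ge(1-2\theta)\tau$ or $R^*>\theta\tau$.

Let $e_\tau=\Pr(R^*>\theta\tau\mid s_J)$. The first alternative is covered by Lemma 2.1. For the second, use Chebyshev's inequality, the bound $\|R^*\|_2\le5\|R\|_2$, and (9). $\blacksquare$

### 4.3 Constructing the center

The median $M$ depends on the whole array, so it is not a pseudo-junta. We replace it by the median over a subgrid that avoids the point under study.

Regard the first column of $\zeta$ as the input $\omega$, and the other columns as a reference array $z$. Let $J$ be as in Lemma 4.1. Define $Y_z(\omega)$ to be the lower median of the values $X(\omega_J,\chi)$, where $\chi$ ranges over all ways of taking one entry from row $k$ of $z$ for each $k\notin J$. For fixed $z$, Part 1 of Lemma 4.1 shows that $J$ is given by a selection rule and that $Y_z$ is a pseudo-junta for it.

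**Theorem 4.3** *For each $0<\gamma'<2$ there are $n$ and $C_1\ge1$, depending only on $\gamma'$, with the following property. For every integer $d\ge1$, we can choose $\ell$ so that $\mathbf E|J|\le Ke^{C_1d}$ and, for all $\tau>0$,*
$$\Pr_{\omega,z}\big(|X(\omega)-Y_z(\omega)|\ge\tau\big)\le C_1\Big(\exp(-\gamma'\tau^2/\sigma^2)+\frac Kd\Big). \tag{11}$$

**Proof:** Choose $0<\theta\le\frac14$ with $2(1-\theta)^2(1-2\theta)^2\ge\gamma'$. Set
$$p=8/\theta^2,\qquad n=\lceil p\rceil+2,\qquad\ell=\lceil8d\log_2(2n)\rceil.$$
The size bound follows from Part 2 of Lemma 4.1. Since $n^d2^{-\ell/8}\le2^{-d}\le1/d$, Part 3 and (7) give
$$\mathbf E_\zeta\,\Gamma\le4n^2K/d. \tag{12}$$
Inequality (11) is trivial for $\tau<2\sigma/\theta^2$ if $C_1$ is large enough, so assume $\tau\ge2\sigma/\theta^2$.

For $s\in[n]^m$, let $Y(s)$ be the lower median of $F(s_J,s'_{J^c})$ over those $s'_{J^c}$ with $s'_k\ne s_k$ for all $k\notin J$. The entries of each row are exchangeable, and $J$ is invariant under permuting them. So, for uniform $s$, the pair $(F(s),Y(s))$ has the same law as $(X(\omega),Y_z(\omega))$.

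Condition on $\zeta$ and $s_J$. Let $G$ be the operator on $[n]^{J^c}$ that averages over all points differing from the given one in every coordinate. It multiplies $f^S$ by $(-1/(n-1))^{|S|}$. Changing the signs of components preserves the $L^2$ norm, and $(n-1)^2\ge pn$. So Lemma 2.2 gives $\|Gf\|_p\le\|f\|_2$.

Let $B=\{|F-M|\ge\theta\tau\}$. If $|Y(s)-M|\ge\theta\tau$, then $G1_B(s)\ge\frac12$. Hence
$$\Pr(|Y-M|\ge\theta\tau\mid\zeta,s_J)\le2^p\Pr(B\mid\zeta,s_J)^{p/2}.$$
By Lemma 4.2 at level $\theta\tau$, the conditional probability of $B$ is at most $2\exp(-\theta^2\tau^2/2\sigma^2)+e_{\theta\tau}$. So
$$\Pr(|Y-M|\ge\theta\tau\mid\zeta,s_J)\le4^p\big(\exp(-2\tau^2/\sigma^2)+e_{\theta\tau}\big).$$
By Lemma 4.2 at level $(1-\theta)\tau$,
$$\Pr(|F-M|\ge(1-\theta)\tau\mid\zeta,s_J)\le2\exp(-\gamma'\tau^2/\sigma^2)+e_{(1-\theta)\tau}.$$
Add these two bounds, take expectations, and use (12). $\blacksquare$

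**Proof of Theorem 1.8:** Apply Theorem 4.3 with $\gamma'=(\gamma+2)/2$ and $d=\lceil8C_1K/\varepsilon\rceil$. Let $V=|X-Y_z|$. It remains to find one $z$ that works for every $\tau$.

If $\sigma=0$, then $\Pr(V>0)\le\varepsilon/8$. By Markov's inequality, some $z$ has both $\Pr_\omega(V>0)\le\varepsilon$ and $\mathbf E_\omega|J|\le4Ke^{C_1d}$.

If $\sigma>0$, define $\tau_0$ by $\exp(-\gamma'\tau_0^2/\sigma^2)=K/d$, and let $V'=\min(V,\tau_0)$. By (11), we have $\Pr(V\ge\tau_0)\le\varepsilon/4$, and $\Pr(V'\ge\tau)\le2C_1\exp(-\gamma'\tau^2/\sigma^2)$ for all $\tau>0$. Therefore
$$\mathbf E\exp(\gamma V'^2/\sigma^2)\le C_2:=1+\frac{2C_1\gamma}{\gamma'-\gamma}.$$
By Markov's inequality, some $z$ satisfies all of
$$\mathbf E_\omega|J|\le4Ke^{C_1d},\qquad\Pr_\omega(V\ge\tau_0)\le\varepsilon,\qquad\mathbf E_\omega\exp(\gamma V'^2/\sigma^2)\le4C_2.$$
For this $z$ and every $\tau>0$,
$$\Pr_\omega(V\ge\tau)\le\Pr_\omega(V'\ge\tau)+\Pr_\omega(V\ge\tau_0)\le4C_2\exp(-\gamma\tau^2/\sigma^2)+\varepsilon.$$
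In both cases, $4Ke^{C_1d}\le\exp(CK/\varepsilon)$ for a suitable $C(\gamma)$. $\blacksquare$

## 5 Sharpness

We now prove Theorem 1.9.

**Proof of Part 1:** Let $X=m^{-1/2}\sum\omega_k$ on the uniform cube $\{-1,1\}^m$, so that $\sigma=2$ and $\delta_k=0$. Fix $N$ and $\tau$. For each $m$, let $Y$ be a pseudo-junta of size at most $N$. Let $\xi$ be a standard Gaussian.

For an integer $i$, the event $E_i=\{i-\frac12\le Y<i+\frac12\}$ has total influence at most $2N$, by Remark 1.10. Friedgut's theorem [8] says that, for any $\eta>0$, such an event is within measure $\eta$ of one that depends on $\exp(O(N/\eta))$ coordinates. By the central limit theorem, as $m\to\infty$,
$$\Pr\big(E_i,\ |X-i|<\tau+\tfrac12\big)\le\Pr(E_i)\Pr\big(|\xi|<\tau+\tfrac12\big)+o(1).$$
Since $\mathbf EX^2=1$, the total contribution of large $|i|$ to the left side is uniformly small. Summing over $i$ gives
$$\liminf_{m\to\infty}\Pr(|X-Y|\ge\tau)\ge\Pr\big(|\xi|\ge\tau+\tfrac12\big).$$
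The right side does not depend on $N$. If $\gamma>2$, it exceeds $C\exp(-\gamma\tau^2/4)+\varepsilon$ when we take $\tau$ large and then $\varepsilon$ small. $\square$

**Proof of Part 2:** Let $R=\lfloor\exp(K/(100\varepsilon))\rfloor\ge7$, let $a=20\varepsilon$, and let $p=(\ln R)/m$. Each coordinate equals each *coupon* $j\in[R]$ with probability $p$. It equals $\star$ with probability $a/m$, and equals $0$ with the remaining probability $p_0=1-o(1)$. Let $X=1$ if $\star$ occurs and some coupon is missing, and $X=0$ otherwise.

Replacing $\omega_k$ by $0$ can change $X$ in only two cases: $\omega_k=\star$, or $\omega_k$ is the only copy of its coupon and $\star$ occurs elsewhere. The expected number of such $k$ is at most $a(1+\ln R)+o(1)$. If resampling coordinate $k$ changes $X$, then replacing it by $0$ changes $X$ at the old point or at the new one. So we may take
$$\sum\delta_k\le2a(1+\ln R)+o(1)\le K.$$

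Let $E$ be the event that $\star$ and all the coupons occur. Its probability tends to $(1-e^{-a})(1-1/R)^R>6\varepsilon$, so $\Pr(E)\ge5\varepsilon$ for large $m$.

Choose $j\in[R]$ uniformly, let $I=\{k:\omega_k=j\}$, and form $\omega'$ by replacing the coordinates in $I$ with $0$. On $E$ we have $X(\omega)=0$ and $X(\omega')=1$, and $\omega'$ misses exactly one coupon. For any point $\chi$ that misses exactly one coupon, and for large $m$,
$$\Pr(\omega'=\chi)\le\frac1R\Big(1+\frac p{p_0}\Big)^m\Pr(\omega=\chi)\le2\Pr(\omega=\chi). \tag{13}$$

Suppose $Y$ has size $N$ and $\Pr(|X-Y|\ge\frac12)\le\varepsilon$. On $E$, one of the following must happen, by Remark 1.10.

- $|X-Y|\ge\frac12$ at $\omega$ or at $\omega'$. By (13), this has probability at most $3\varepsilon$.
- $I$ meets $J(\omega)$. This has probability at most $N/R$.
- $I$ meets $J(\omega')$. Given $\omega'$ and $j$, each coordinate lies in $I$ with probability at most $p/(p+p_0)\le2p$. By (13), this case has probability at most $4pN\le N/R$ for large $m$.

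Thus $5\varepsilon\le3\varepsilon+2N/R$, and $N\ge\varepsilon R$. $\square$

This completes the proof of Theorem 1.9. $\blacksquare$

## 6 Open questions

**Question 6.1** Does Theorem 1.8 hold at $\gamma=2$, with an absolute constant $C$?

Our constant grows rapidly as $\gamma$ approaches $2$, and Theorem 1.9 does not address the endpoint.

**Question 6.2** Can the set $U$ in Theorem 1.6 be found efficiently from evaluations of $X$?

A natural candidate is the set of coordinates whose resampling at $\omega$ is likely to produce a large difference. Our proof shows only that some set works.

**Question 6.3** Is there a version of Theorem 1.8 for Talagrand's inequality?

One would assume that, apart from $K$ exceptional coordinates on average, the sum of the squared differences at each point is at most $\sigma^2$. The projection in Lemma 4.2 needs a separate bound for each coordinate.
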